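# Estimating Average Partial Causal Effects without Completeness: An Exact Criterion for Pointwise Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask at which treatment levels the average partial causal effect (APCE) can be estimated consistently from an instrumental variable. Kawakami, Kuroki and Tian (2023) state almost everywhere consistency under completeness and several further conditions. We make no assumption on the joint law of a bounded treatment and its instrument, and we require only a square-integrable APCE. In the model defined by the identifying integral equation, we show that a consistent estimator at a level $x$ exists if and only if an explicit margin $d(x)$ is positive. A single estimator converges almost surely at almost every level where the APCE is identified, and it recovers that region from the data. It can also be combined with any existing estimator without losing that estimator's rate on identified Hölder classes.

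## 1. Introduction

An instrumental variable (IV) lets us study a treatment that cannot be randomized, but it often moves the treatment over only part of its range. Compulsory schooling laws, for example, change the education of people who would have left school early (Angrist & Krueger, 1991). They may reveal the return to a tenth year of school and say nothing about the eighteenth. One would like to estimate the effect wherever it can be learned, without knowing in advance where that is.

For a continuous treatment $X$, the target is the APCE $\theta(x)=\mathbb E[\partial_xY_x]$, which solves an integral equation due to Wong (2022). Kawakami, Kuroki and Tian (2023), henceforth KKT, solve this equation by Picard iteration. Their main results, Theorems 3.4 and 3.5, state that the iteration converges and that the resulting estimator is consistent at almost every $x$. They assume completeness, bounded conditional densities, a bounded instrument whose domain contains that of $X$, and consistent first-stage learners. These theorems do not hold as stated: Section 4 gives a model satisfying their assumptions in which the iteration diverges at every interior point.

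Other guarantees come from nonparametric IV regression.

- Newey & Powell (2003) and Kawakami et al. (2024) use compactness restrictions.
- Florens et al. (2018) estimate the derivative by Landweber iteration.
- Chen & Christensen (2018) and Chen et al. (2025) obtain minimax sup-norm rates for derivatives, the latter adaptively. They need smoothness, injectivity and regularity of the first stage.
- Meunier et al. (2024) and Kang et al. (2026) obtain $L^2$ rates under smoothness and link conditions.
- Babii & Florens (2017), the closest work, drop completeness. Under source conditions, they bound the $L^2$ and sup-norm distances from spectral estimators to a projection of the target.
- Bounded linear functionals can also be studied without completeness (Severini & Tripathi, 2006; Graham & Rotnitzky, 2026), but $\theta(x)$ is not such a functional.

Table 1 compares the assumptions.

**Table 1.** Assumptions used: an injective operator (IN), smoothness or a source condition (SM), and regularity of the first stage (FS).

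| | IN | SM | FS | Conclusion |
|---|---|---|---|---|
| KKT | ✓ | | ✓ | a.e. consistency (but see Section 4) |
| Chen et al. (2025) | ✓ | ✓ | ✓ | adaptive sup-norm rate |
| Kang et al. (2026) | ✓ | ✓ | ✓ | $L^2$ rate |
| Babii & Florens (2017) | | ✓ | ✓ | rates for a projection |
| This paper | | | | a.s. pointwise convergence, with a converse |

In this paper, we give a necessary and sufficient condition for consistency at each individual level, together with an estimator that attains it (Theorems 3.4 and 3.5). To our knowledge, neither this criterion nor almost everywhere consistency on the whole identified region was known.

Several ingredients are classical. The iteration is Landweber's (1951), applied to a continuum of moment conditions as in Carrasco & Florens (2000). Estimating a local average that the data can resolve is the idea of Backus & Gilbert (1968); see also Kirsch et al. (1988) and Louis & Maass (1990). The majorant we impose on averaging kernels is the usual one for convergence at Lebesgue points (Stein, 1970). Our margin is a pointwise relative of the norming condition in the theory of regularizable operators (Vinokurov et al., 1985), where Baire category arguments also appear.

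## 2. Notation and Background

**Functional Analysis.** The treatment takes values in $[0,1]$, and the instrument $Z$ takes values in any standard Borel space. Let $\mathcal H=L^2[0,1]$, with norm $\|\cdot\|$, and let $Va(x)=\int_0^xa(s)\,ds$. For a level $x$ and integers $j,l\ge0$, put

$$I_l=[x-2^{-l},x+2^{-l}]\cap[0,1],\qquad u_l=\mathbb 1_{I_l}/|I_l|,$$

$$M_j(a)=\sup_{l\ge j}\langle u_l,|a|\rangle,\qquad \omega_x(a)=\lim_{j\to\infty}M_j(a).$$

The dependence of $I_l$, $u_l$ and $M_j$ on $x$ is suppressed. The level $x$ is a *Lebesgue point* of $a$ if $\omega_x(a-c)=0$ for some real $c$, and we then write $a(x)=c$. Almost every level is a Lebesgue point, and so is every point of continuity.

**Instrumental Variable Model.** As in KKT, the structural causal model (SCM) $\mathcal M_{IV}$ is

$$Y:=f_Y(X,H,u_Y),\qquad X:=f_X(Z,H,u_X),\qquad Z:=f_Z(u_Z),$$

with $H,u_X,u_Y,u_Z$ independent. Write $Y_x=f_Y(x,H,u_Y)$. We call the law $Q$ of $(X,Z)$ the *first stage*.

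**Assumption 1.** The map $x\mapsto Y_x$ is absolutely continuous, $\mathbb E\int_0^1|\partial_xY_x|\,dx<\infty$, and $\theta\in\mathcal H$.

**Assumption 2** (Separability II). $f_Y(X,H,u_Y)=f_{Y_1}(X,u_Y)+f_{Y_2}(H,u_Y)$.

**Assumption 3.** We observe $N$ independent copies of $(Z,X,Y)$, and $\mathbb E|Y|^r<\infty$ for some $r\in(1,2]$.

Assumption 1 makes explicit the setting in which KKT solve the integral equation in $\mathcal H$. None of the assumptions restricts $Q$.

**The Integral Equation.** Under these assumptions, $Y=Y_0+\int_0^X\partial_sf_{Y_1}(s,u_Y)\,ds$. Here $Y_0$ is integrable and independent of $Z$, and $u_Y$ is independent of $(X,Z)$. Hence

$$\mathbb E[Y-V\theta(X)\mid Z]\ \text{ is almost surely constant.}\tag{1}$$

Since $\mathbb E[V\theta(X)\mid Z]=\int\theta(s)\,\mathbb P(X>s\mid Z)\,ds$, this is Wong's equation.

We call a pair $(P,\theta)$ *admissible* if $\theta\in\mathcal H$ and the law $P$ of $(Z,X,Y)$ satisfies (1) and $\mathbb E|Y|^r<\infty$. Our positive results hold for every admissible pair, whether or not it comes from a separable SCM.

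## 3. Nonparametric Approach

Equation (1) determines $\theta$ up to the closed subspace of *null directions*

$$\mathcal N=\{\nu\in\mathcal H:\ \mathbb E[V\nu(X)\mid Z]\text{ is almost surely constant}\}.$$

Completeness, with $X$ of full support, gives $\mathcal N=\{0\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal N$. We define the *margin* at $x$ by

$$d(x)=\inf_{\nu\in\mathcal N}\omega_x(1-\nu)\in[0,1].\tag{2}$$

The margin is the smallest error with which a null direction can imitate a unit shift of the APCE near $x$. It depends only on $Q$. Our first result says that it obeys a zero–one law almost everywhere. Proofs are in Appendix A.

**Proposition 3.1.** *For every first stage $Q$, there is a measurable set $A\subseteq[0,1]$ with the following properties.*

1. *Every null direction vanishes almost everywhere on $A$.*
2. *There are two SCMs satisfying Assumptions 1–3, with first stage $Q$ and the same observed law, whose APCEs differ almost everywhere outside $A$.*
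3. *$d=1$ at every density point of $A$, and $d=0$ almost everywhere outside $A$.*

We call $A$ the *identified region*. By part 2, no estimator can be consistent almost everywhere on a set that exceeds $A$ by positive measure, even within separable SCMs.

### 3.1. Windowed APCE estimator

**Iteration Scheme.** Fix a measurable map $\Phi$ from the instrument space to a separable Hilbert space, with $\|\Phi\|\le1$. We require that, for bounded $m$, the equality $\mathbb E[m(Z)\Phi(Z)]=0$ forces $m(Z)=0$ almost surely. One choice that works for every law of $Z$ is $\Phi(z)=(2^{-k/2}\mathbb 1_{B_k}(z))_{k\ge1}$, where $\{B_k\}$ is a countable algebra generating the Borel sets. On Euclidean space, the feature map of a Gaussian kernel also works.

Let $Ka=\operatorname{Cov}(\Phi(Z),Va(X))$, so that $\ker K=\mathcal N$. Let $\hat Ka$ and $\hat\mu$ be the sample covariances, with divisor $N$, of $\Phi(Z)$ with $Va(X)$ and with $Y$. The range of $Va$ has length at most $\|a\|$, so $\|\hat K\|\le1/2$. Starting from $\theta_0=0$, we run $t=t_N\ge1$ steps of

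$$\theta_{s+1}=\theta_s+\hat K^*(\hat\mu-\hat K\theta_s).\tag{3}$$

Put $R=(I-\hat K^*\hat K)^t$. If (3) is run on noiseless outcomes $V\psi(X_i)$, then $R\psi$ is the part of $\psi$ that it fails to recover.

**Windowed APCE (W-APCE) estimator.** We average $\theta_t$ against the narrowest window that the iteration can recover. Fix $\kappa\ge1$. For $j\le J$, define

$$W_{j,J}=\Big\{\psi\in\mathcal H:\ \int\psi=1,\ \ |\psi|\le\kappa\sum_{l=j}^Jb_lu_l\ \text{ for some probability vector }b\Big\}.\tag{4}$$

These windows may mix scales and, when $\kappa>1$, change sign. This freedom lets them become nearly orthogonal to $\mathcal N$.

**Algorithm 1** (W-APCE estimator at $x$)

1. Compute $\theta_t$ by (3), and set $J=\lfloor\log_2t\rfloor$.
2. For $j=0,\dots,J$, let $\psi_j$ minimize $\|R\psi\|$ over $W_{j,J}$.
3. Let $\hat j=\hat j_N(x)$ be the largest $j$ with $\|R\psi_j\|\le2^{-j}$.
4. Return $\hat\theta_N(x)=\langle\psi_{\hat j},\theta_t\rangle$.

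The set $W_{j,J}$ is nonempty, bounded, closed and convex, and $R$ is invertible. Thus $\psi_j$ exists, is unique, and depends continuously on $\hat K$. The index $j=0$ always qualifies, because $\|Ru_0\|\le1$. Steps 2 and 3 do not use the outcomes.

### 3.2. Properties of W-APCE estimator

**Consistency.** The analysis rests on a deterministic error bound and a duality lemma.

**Lemma 3.2.** *For any data, any $a\in\mathcal H$, any level $x$ and any real $c$,*

$$|\hat\theta_N(x)-\langle\psi_{\hat j},a\rangle|\le2^{-\hat j}\|a\|+\kappa t\,\|\hat\mu-\hat Ka\|,\qquad |\langle\psi_{\hat j},a\rangle-c|\le\kappa M_{\hat j}(a-c).$$

**Lemma 3.3.** *If $\kappa d(x)>1$, then for every $j$ and every $\eta>0$ there are $J'\ge j$ and $\psi\in W_{j,J'}$ with $\|\Pi\psi\|<\eta$.*

From now on, we take

$$t_N\to\infty,\qquad t_N=O(N^\gamma)\ \text{ for some }\gamma<1-1/r.\tag{5}$$

For example, $t_N=\lceil N^{1/3}\rceil$ works when $Y$ has finite variance, and $t_N=\lceil\log(N+1)\rceil$ works for every $r$. Our main result is the following.

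**Theorem 3.4.** *Let $(P,\theta)$ be admissible, as it is under $\mathcal M_{IV}$ and Assumptions 1–3. With probability one, the following statements hold simultaneously for all $x\in[0,1]$.*

1. *If $\kappa d(x)>1$, then $\hat j_N(x)\to\infty$ and*
$$\limsup_{N\to\infty}|\hat\theta_N(x)-c|\le\kappa\,\omega_x(\theta-c)\quad\text{for every real }c.\tag{6}$$
*In particular, $\hat\theta_N(x)\to\theta(x)$ if $x$ is a Lebesgue point of $\theta$. If instead $\kappa d(x)<1$, then $\hat j_N(x)$ stays bounded.*
2. *If $\kappa>1$, then $\hat\theta_N\to\theta$ almost everywhere on $A$, and $\{x:\hat j_N(x)\to\infty\}$ equals $A$ up to a null set.*
3. *Let $O\subseteq[0,1]$ be relatively open, and suppose every null direction vanishes almost everywhere on $O$. Then $\hat j_N\to\infty$ uniformly on compact subsets of $O$. If $\theta$ is continuous on $O$, then $\hat\theta_N\to\theta$ uniformly on those subsets. If $\kappa=1$, then $\hat\theta_N(x)\to(V\theta)'(x)$ at every $x\in O$ where this derivative exists.*

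By part 2, the single choice $\kappa=2$ attains the largest possible region, up to a null set, for every first stage. Under KKT's completeness assumption, part 3 applies with $O=[0,1]$. The choice $\kappa=1$ then gives almost sure convergence to $\partial_x\mathbb E[Y_x]$ at every level where this derivative exists, with no exceptional set.

**Optimality.** Fix $x$. Call an estimator $T_N$ *consistent at $x$ for $Q$* if $T_N\to\theta(x)$ in probability for every admissible pair that has first stage $Q$ and a Lebesgue point at $x$.

**Theorem 3.5.** *Fix $x\in[0,1]$. The following statements hold, and they remain true when $Y$ is known to lie in $[0,1]$.*

1. *An estimator consistent at $x$ for $Q$ exists if and only if $d(x)>0$. The estimator is allowed to depend on $Q$.*
2. *No single estimator is consistent at $x$ for all first stages on $[0,1]^2$ with $d(x)>0$.*
3. *If $\kappa d(x)<1$, no estimator satisfies (6) almost surely in all SCMs that have first stage $Q$ and satisfy Assumptions 1–3.*

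Part 1 is the exact criterion. Part 2 shows that a constant such as $\kappa$ cannot be avoided: one estimator covers all margins above $1/\kappa$, but none covers all positive margins. Part 3 shows that $1/d(x)$ is the sharp threshold for the constant in (6).

Parts 1 and 2 concern the model defined by equation (1). Part 3 and Proposition 3.1 hold within separable SCMs.

**Rates.** This generality need not cost accuracy in regular models. Let $\tilde\theta_N$ be any estimator. Define $\check\theta_N(x)$ as the point of

$$\big[\hat\theta_N(x)-1/\hat j_N(x),\ \hat\theta_N(x)+1/\hat j_N(x)\big]\tag{7}$$

nearest to $\tilde\theta_N(x)$, with the convention $1/0=\infty$.

**Corollary 3.6.** *Theorem 3.4 also holds for $\check\theta_N$. Moreover, fix $Q$ with $\mathcal N=\{0\}$, and fix $\beta\in(0,1]$ and $L<\infty$. With probability tending to one,*

$$|\check\theta_N(x)-\theta(x)|\le|\tilde\theta_N(x)-\theta(x)|\quad\text{for all }x\in[0,1].$$

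*This holds uniformly over admissible pairs with first stage $Q$, Hölder norm $\|\theta\|_{C^\beta}\le L$, and $\mathbb E|Y|^r\le L$.*

For instance, let $\tilde\theta_N$ be the derivative estimator of Chen et al. (2025). Then $\check\theta_N$ keeps its adaptive sup-norm rate at each fixed complete first stage that meets their conditions. When those conditions fail, $\check\theta_N$ still satisfies Theorem 3.4.

**Computation.** Partition $[0,1]$ at the observed treatments and at the endpoints of $I_0,\dots,I_J$. Averaging over the cells commutes with $R$, preserves (4), and does not increase norms. Hence $\psi_j$ is constant on the cells, as is $\theta_t$. Step 2 therefore consists of $J+1$ convex quadratic programs in $O(N+J)$ variables, with no quadrature or interpolation error.

## 4. Examples

**Divergence of the Picard iteration.** Let $e_k(s)=\sqrt2\sin(\pi ks)$, let $Z$ be uniform on $[0,1]$, and set

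$$\mathbb P(X\le s\mid Z=z)=s-\sum_{k\ge1}20^{-k}e_k(s)e_k(z).\tag{8}$$

The conditional density is smooth. It lies in $[1/2,3/2]$, since $2\pi\sum_kk\,20^{-k}<1/2$.

To check completeness, suppose $\mathbb E[h(X)\mid Z]$ is constant. The continuous function $\sum_k20^{-k}\big(\int he_k'\big)e_k(z)$ is then constant, and it vanishes at $z=0$. So every nonconstant cosine coefficient of $h$ is zero, and $h$ is constant.

Generate $X$ from its conditional quantile function, and let $Y=Ve_1(X)+u_Y$ with bounded noise. This model satisfies KKT's Assumptions 1–4, and its APCE is $e_1$. With reference value $z_0=0$, their operator maps $e_1$ to $-e_1/20$, contrary to the positivity asserted in their Lemma 3.2. Started at zero with exact inputs and any step size $\alpha>0$, their iteration has error $-(1+\alpha/20)^te_1$ after $t$ steps. It diverges throughout $(0,1)$, whereas the W-APCE estimator converges uniformly.

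**A compulsory minimum.** Let $X=\max(H,Z)$, with $H$ uniform on $[0,1]$ and $Z$ uniform on $[a,b]\subset(0,1)$. Then $\mathbb P(X\le s\mid Z=z)=s\,\mathbb 1\{s\ge z\}$. So $\mathcal N$ consists of the functions that vanish almost everywhere on $[a,b]$. The margin is $1$ on $(a,b)$, is $1/2$ at $a$ and $b$, and is $0$ elsewhere.

KKT's completeness, density and domain assumptions all fail here. With $\kappa=3$, Theorem 3.4 gives convergence at every Lebesgue point in $[a,b]$.

**An identified value with zero margin.** The criterion at a single level is strictly stronger than identification. Take $x=0$, and choose smooth functions $g_k,\varphi_k$, $k\ge1$, compactly supported in $(1/2,1)$. Let the $g_k$ be orthonormal, and let $\int\varphi_k=1$ and $\int|\varphi_k|\ge k$. Give each $l\ge1$ a label $k(l)$, using every label infinitely often. Put

$$\varphi^{(l)}(s)=2^l\varphi_{k(l)}(2^ls),\qquad f_l=\varphi^{(l)}+g_{k(l)}/k(l).$$

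Let $Z$ take each value $0,1,2,\dots$ with positive probability. Given $Z=0$, let $X$ be uniform. Given $Z=l\ge1$, let $X$ have distribution function $s+f_l(s)/\|f_l'\|_\infty$. Then $\mathcal N=\{f_l:l\ge1\}^\perp$.

Suppose $\nu\in\mathcal N$ has Lebesgue value $c$ at $0$. Letting $l\to\infty$ with $k(l)=k$ gives $\langle\nu,g_k\rangle=-kc$. As this holds for all $k$, we have $c=0$. So $\theta(0)$ is identified.

Now fix $n$, and define $\nu=-\sum_{k<n}kg_k$ on $(1/2,1)$. On $(2^{-l-1},2^{-l})$, set $\nu=1$ if $k(l)<n$, and $\nu=1-\operatorname{sign}(\varphi^{(l)})/\int|\varphi^{(l)}|$ otherwise. Then $\nu\in\mathcal N$ and $\omega_0(1-\nu)\le1/n$. Hence $d(0)=0$, and no estimator is consistent at $0$.

## 5. Conclusion

Under Wong's equation, the margin (2) determines exactly where the APCE can be estimated consistently. Almost everywhere, a positive margin is the same as identification, and one estimator covers the whole identified region for every first stage.

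The results are asymptotic and assume a bounded scalar treatment. We claim no convergence rate in the absence of further assumptions. We also leave open whether the full independence restrictions of a separable SCM can help at individual levels of zero margin. By Proposition 3.1, they cannot enlarge the region by a set of positive measure.

# Appendix

## A. Proofs

### A.1. Proof of Proposition 3.1

For a function $G$ with $|G|\le1/6$, let $P_{Q,G}$ be the law under which $(X,Z)\sim Q$ and $Y$ has conditional density $1+6G(X)(2y-1)$ on $[0,1]$. Under this law, $\mathbb E[Y\mid X,Z]=1/2+G(X)$.

**Lemma A.1.** *For $\nu\in\mathcal N$ and small $s>0$, there are two SCMs satisfying Assumptions 1–3, with first stage $Q$ and the same observed law, whose APCEs are $s\nu$ and $0$. In both, $Y\in[0,1]$.*

*Proof.* Let $G=s\,(V\nu-\mathbb E V\nu(X))$, with $s$ small enough that $|G|\le1/12$. We generate $P_{Q,G}$ in two ways.

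Let $q(v,\cdot)$ be the quantile function of the density $1+6v(2y-1)$. For $|v|\le1/12$, it is smooth in $v$, and implicit differentiation gives $|\partial_vq|\le3$. The first SCM has no confounder. It draws $X$ given $Z$ according to $Q$, and sets $Y:=q(G(X),u_Y)$ with $u_Y$ uniform. Then $|\partial_xY_x|\le3s|\nu(x)|$ and $\mathbb E[Y_x]=1/2+G(x)$, so the APCE is $s\nu$.

Since $\mathbb E[G(X)\mid Z]=0$, the outcome is uniform and independent of $Z$ under $P_{Q,G}$. The second SCM takes $H$ uniform and sets $Y:=H$. It uses $u_X$ to draw $X$ from its conditional law under $P_{Q,G}$ given $Z$ and $Y=H$. Its APCE is zero. Both models are separable. ∎

*Proof of the proposition.* Among countable families $\{\nu_k\}$ in the unit ball of $\mathcal N$, choose one that maximizes the measure of $S=\bigcup_k\{\nu_k\ne0\}$. The union of a maximizing sequence of families attains the maximum. Let $A=[0,1]\setminus S$. Maximality gives part 1.

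Let $U_k$ be independent and uniform on $[0,1]$. The series $\nu_*=\sum_k2^{-k}U_k\nu_k$ converges in $\mathcal N$, and absolutely at almost every point. For almost every $x\in S$, the variable $\nu_*(x)$ has no atoms. By Fubini's theorem, some realization satisfies $\nu_*\neq0$ almost everywhere on $S$. Applying Lemma A.1 to it gives part 2.

At a Lebesgue point of $\nu_*$ with $\nu_*(x)\ne0$, the choice $\nu=\nu_*/\nu_*(x)$ shows that $d(x)=0$. At a density point of $A$, every $\nu\in\mathcal N$ satisfies $\langle u_l,|1-\nu|\rangle\ge|A\cap I_l|/|I_l|\to1$, so $d(x)=1$. ∎

### A.2. Proof of Lemma 3.2

Induction in (3) gives

$$\theta_t=a-Ra+B(\hat\mu-\hat Ka),\qquad B=\sum_{s=0}^{t-1}(I-\hat K^*\hat K)^s\hat K^*.$$

For $0<\sigma\le1$, we have $1-(1-\sigma^2)^t\le\min(1,t\sigma^2)\le\sqrt t\,\sigma$. The singular value decomposition of $\hat K$ then gives $\|B\|\le\sqrt t$. Also $|I_l|\ge2^{-l}$, so $\|\psi_{\hat j}\|\le\kappa2^{J/2}\le\kappa\sqrt t$.

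Take the inner product of the identity above with $\psi_{\hat j}$. Since $R$ is self-adjoint and $\|R\psi_{\hat j}\|\le2^{-\hat j}$, the first inequality follows.

For the second, (4) gives

$$|\langle\psi_{\hat j},a\rangle-c|=|\langle\psi_{\hat j},a-c\rangle|\le\kappa\sum_{l=\hat j}^Jb_l\langle u_l,|a-c|\rangle\le\kappa M_{\hat j}(a-c).\qquad∎$$

### A.3. Proof of Lemma 3.3

Let $C$ be the convex set of $\psi\in\mathcal H$ for which $|\psi|$ is bounded by a finite convex combination of $\{u_l:l\ge j\}$. For every $a\in\mathcal H$,

$$\sup_{\psi\in C}\langle\psi,a\rangle=M_j(a).$$

The upper bound is immediate, and the functions $\operatorname{sign}(a)u_l$ give the lower bound.

Write $d=d(x)>0$. We claim that $(0,d)$ lies in the closure of the convex set $\{(\Pi\psi,\int\psi):\psi\in C\}\subset\mathcal N\times\mathbb R$. If not, strict separation gives $\nu\in\mathcal N$ and $c\in\mathbb R$ with

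$$cd>\sup_{\psi\in C}\Big(\langle\Pi\psi,\nu\rangle+c\int\psi\Big)=M_j(c+\nu)\ge0.$$

Thus $c>0$ and $\omega_x(1+\nu/c)\le M_j(1+\nu/c)<d$. This contradicts (2).

There are therefore $\psi_n\in C$ with $\Pi\psi_n\to0$ and $\int\psi_n\to d>1/\kappa$. For large $n$, the function $\psi_n/\int\psi_n$ has the required properties. ∎

### A.4. Proof of Theorem 3.4

*Step 1: sampling error.* Let $S_n$ be the sum of $n$ independent copies $\xi_i$ of a centered vector $\xi$ in a separable Hilbert space, with $\mathbb E\|\xi\|^r<\infty$. Symmetrization and Jensen's inequality give

$$\mathbb E\|S_n\|^r\le2^r\,\mathbb E\Big(\sum_{i\le n}\|\xi_i\|^2\Big)^{r/2}\le2^rn\,\mathbb E\|\xi\|^r.\tag{9}$$

Fix $\gamma<\gamma'<1-1/r$. For each $\delta>0$, Doob's inequality gives

$$\mathbb P\Big(\max_{n\le2^k}\|S_n\|>\delta\,2^{k(1-\gamma')}\Big)=O\big(2^{k(1-r(1-\gamma'))}\big),$$

which is summable in $k$. By the Borel–Cantelli lemma, $\|S_n\|/n=o(n^{-\gamma'})$ almost surely.

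Let $\varepsilon$ be $Y-V\theta(X)$ minus its mean, and let $\chi=\mathbb 1_{[0,X]}\in\mathcal H$. With bars denoting sample means,

$$\hat\mu-\hat K\theta=\overline{\varepsilon\Phi}-\bar\varepsilon\,\bar\Phi,\qquad \hat K=\overline{\Phi\otimes\chi}-\bar\Phi\otimes\bar\chi.$$

By (1), both $\varepsilon$ and $\varepsilon\Phi$ are centered, and they have finite $r$-th moments. The vectors $\Phi$, $\chi$ and $\Phi\otimes\chi$ are bounded, the last in Hilbert–Schmidt norm. Hence, by (5), almost surely

$$t_N\big(\|\hat\mu-\hat K\theta\|+\|\hat K-K\|\big)\to0.\tag{10}$$

This event does not depend on $x$. The rest of the proof is deterministic on it.

*Step 2: recovery of windows.* We have $\|R\|\le1$ and $\|R\hat K^*\|\le\sup_{0\le\sigma\le1}\sigma(1-\sigma^2)^t\le t^{-1/2}$. For any $\psi\in\mathcal H$ and any vector $w$ in the feature space,

$$\|R\psi\|\le\|\psi-K^*w\|+\big(\|\hat K-K\|+t^{-1/2}\big)\|w\|.$$

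The range of $K^*$ is dense in $\mathcal N^\perp$. Letting $N\to\infty$ and then taking the infimum over $w$ gives

$$\limsup_{N\to\infty}\|R\psi\|\le\|\Pi\psi\|\quad\text{for every }\psi\in\mathcal H.\tag{11}$$

*Step 3: part 1.* Suppose $\kappa d(x)>1$, and fix $j$. Lemma 3.3 gives $\psi\in W_{j,J'}$ with $\|\Pi\psi\|<2^{-j}$. For large $N$ we have $J\ge J'$, and $\|R\psi\|\le2^{-j}$ by (11). So $\hat j_N(x)\ge j$ eventually, and thus $\hat j_N(x)\to\infty$. Lemma 3.2 with $a=\theta$, together with (10), gives (6).

Suppose instead that $\kappa d(x)<1$. Choose $\nu\in\mathcal N$ with $\kappa\,\omega_x(1-\nu)<1$. Replacing all outcomes by zero leaves $\hat j$ unchanged, and it makes both $\hat\mu$ and the estimate zero. Apply Lemma 3.2 to these data, with $a=\nu$ and $c=1$. Since $K\nu=0$,

$$1\le\kappa M_{\hat j}(1-\nu)+2^{-\hat j}\|\nu\|+\kappa t\|\hat K-K\|\|\nu\|.$$

If $\hat j\to\infty$ along a subsequence, the right side tends to $\kappa\,\omega_x(1-\nu)<1$. So $\hat j_N(x)$ is bounded.

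*Step 4: part 2.* Combine part 1 with Proposition 3.1(3) and the Lebesgue differentiation theorem.

*Step 5: part 3.* Let $F\subset O$ be compact. For each large $j$, the windows $u_j$ centered at points of $F$ are supported in $O$. They form a compact subset of $\mathcal N^\perp$. By (11), $R$ tends to zero pointwise on this subset. Because $\|R\|\le1$, the convergence is uniform there. Hence $\inf_{x\in F}\hat j_N(x)\to\infty$.

If $\theta$ is continuous on $O$, then $M_j(\theta-\theta(x))\to0$ uniformly over $x\in F$. Lemma 3.2 and (10) give uniform convergence.

If $\kappa=1$, the two constraints in (4) force $\psi_{\hat j}=\sum_{l\ge\hat j}b_lu_l$. Each $\langle u_l,\theta\rangle$ is the difference quotient of $V\theta$ over the interval $I_l\ni x$. It therefore tends to $(V\theta)'(x)$ whenever this derivative exists. The first inequality of Lemma 3.2 completes the proof. ∎

### A.5. Proof of Theorem 3.5

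We write $d_Q$ for the margin under the first stage $Q$.

**Lemma A.2.** *Let $\mathcal Q$ be a nonempty, completely metrizable space of first stages in which convergence implies convergence in total variation. Suppose $T_N$ is consistent at $x$ for every $Q\in\mathcal Q$. Then there are a nonempty open set $U\subseteq\mathcal Q$ and $\eta>0$ with the following property: $T_N$ is not consistent at $x$ for any total variation limit $Q$ of elements of $U$ with $d_Q(x)<\eta$. Only outcomes in $[0,1]$ are needed.*

*Proof.* Let $\mathcal B=\{a\in\mathcal H:\omega_x(a)=0\}$, with norm $\|a\|+M_0(a)$. It is a Banach space, because $a\mapsto(a,(u_la)_l)$ identifies it with a closed subspace of $\mathcal H\times c_0(L^1)$. Let $\mathcal B_0$ be its open ball of radius $1/6$ about zero.

For $\|a\|\le1/6$, let $m_N(Q,a)$ be the expectation of $\min(1,|T_N|)$ under sampling from $P_{Q,Va}$. Bounding the total variation distance between product laws gives

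$$|m_N(Q,a)-m_N(Q',a')|\le N\big(\mathrm{TV}(Q,Q')+\tfrac32\|a-a'\|\big).\tag{12}$$

The pair $(P_{Q,Va},a+\nu)$ is admissible for every null direction $\nu$ of $Q$. Taking $\nu=0$, consistency gives $m_N\to0$ pointwise on $\mathcal Q\times\mathcal B_0$.

The closed sets $\{m_N\le1/2\text{ for all }N\ge n\}$, $n\ge1$, thus cover this completely metrizable space. By Baire's theorem, one of them has nonempty interior. So there are $n$, a nonempty open $U$, and an open ball in $\mathcal B_0$ with center $a_0$ and radius $2\eta$, such that $m_N\le1/2$ on their product for all $N\ge n$.

Let $Q$ be a limit of elements of $U$ with $d_Q(x)<\eta$. Choose a null direction $\nu$ of $Q$ with $\omega_x(1-\nu)<\eta$. For large $j$, the function $b=(1-\nu)\mathbb 1_{I_j}$ satisfies

$$\|b\|<\eta,\qquad M_0(b)\le M_j(1-\nu)<\eta.$$

The truncations $b\,\mathbb 1_{[0,1]\setminus I_l}$ belong to $\mathcal B$ and have $\mathcal B$-norm below $2\eta$. They converge to $b$ in $\mathcal H$. By (12),

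$$m_N(Q,a_0+b)\le1/2\quad\text{for all }N\ge n.$$

However, the pair $(P_{Q,V(a_0+b)},\,a_0+b+\nu)$ is admissible. Its APCE equals $a_0+1$ on $I_j$, so it has Lebesgue value $1$ at $x$. Consistency for $Q$ would force $m_N(Q,a_0+b)\to1$. ∎

*Proof of part 1.* If $d(x)>0$, apply Theorem 3.4 with $\kappa>1/d(x)$. If $d(x)=0$, a consistent estimator would contradict Lemma A.2 with $\mathcal Q=\{Q\}$.

*Proof of part 2.* Let $Z$ be uniform on $[0,1]$. Consider the strictly positive continuous functions $p$ on $[0,1]^2$ with $\int p(s,z)\,ds=1$ for all $z$, viewed as conditional densities of $X$. Under the sup norm, they form an open subset of a complete metric space.

Let $\mathcal Q$ consist of those $p$ with $\mathcal N=\{0\}$. It is nonempty by (8). The operator $K=K_p$ depends continuously on $p$, and it is injective exactly when $K_p^*$ has dense range. Hence

$$\mathcal Q=\bigcap_{k,m\ge1}\big\{p:\ \|K_p^*w-e_k\|<1/m\text{ for some }w\big\}.$$

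This is a countable intersection of open sets, so it is completely metrizable.

Suppose $T_N$ is consistent at $x$ whenever the margin is positive. Every element of $\mathcal Q$ has margin one, so Lemma A.2 provides $U$ and $\eta$. Fix $p\in U$. It suffices to construct a limit of elements of $U$ whose margin lies in $(0,\eta)$.

Define

$$Da(z)=\mathbb E_p[Va(X)\mid Z=z]-\mathbb E_p[Va(X)].$$

This operator is injective, and each $Da$ is continuous. Choose a nonzero smooth $\zeta$ with compact support in $(0,1)\setminus\{x\}$, and choose $j$ so that $I_j$ misses that support. Let $\sigma$ take each of the values $\pm1$ on half of every set $I_l\setminus I_{l+1}$. For parameters $n$ and $L$, put

$$h_n(s)=\zeta(s)\sin(ns),\qquad \nu=(1+\eta\sigma/2)\mathbb 1_{I_j}+Lh_n,\qquad f=\frac{h_n}{L\|h_n\|^2}.$$

Then $\langle\nu,f\rangle=1$. For $0\le\tau\le1$, set

$$p_\tau(s,z)=p(s,z)+\tau f'(s)\,D\nu(z).$$

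We first show that this perturbation can be made small. Integration by parts gives $Vh_n(s)=-\zeta(s)\cos(ns)/n+O(n^{-2})$, uniformly in $s$. The Riemann–Lebesgue lemma holds uniformly over the compact family $\{\zeta\,p(\cdot,z)\}_z\subset L^1$. Thus $\|Dh_n\|_\infty=o(1/n)$. Since $\|h_n\|^2\to\|\zeta\|^2/2$, there is a constant $C$, independent of large $n$ and of $L$, with

$$\|f'\|_\infty\|D\nu\|_\infty\le C\big(n/L+n\|Dh_n\|_\infty\big).$$

Taking first $n$ and then $L$ large makes all $p_\tau$ positive and as close to $p$ as we wish. They are conditional densities, because $\int f'=0$.

Next, $\int(Va)f'=-\langle a,f\rangle$. So the analogue of $D$ under $p_\tau$ is

$$a\longmapsto D\big(a-\tau\langle a,f\rangle\nu\big).$$

Its kernel is $\{0\}$ for $\tau<1$, and it is the span of $\nu$ for $\tau=1$. Hence $p_\tau\in U$ for $\tau<1$, and $p_1$ is a limit of elements of $U$. Its margin is

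$$\inf_{c\in\mathbb R}\omega_x(1-c\nu)=\inf_{c\in\mathbb R}\max\{|1-c|,\ |c|\eta/2\}=\frac{\eta}{2+\eta}\in(0,\eta).$$

By Lemma A.2, $T_N$ is not consistent at $x$ for $p_1$. This is a contradiction.

*Proof of part 3.* Choose $\nu\in\mathcal N$ with $\kappa\,\omega_x(1-\nu)<1$, and take the two SCMs of Lemma A.1. In the model with APCE zero, (6) with $c=0$ gives $T_N\to0$ almost surely. The other model has the same observed law and APCE $s\nu$. There, (6) with $c=s$ gives $s\le\kappa s\,\omega_x(1-\nu)<s$, a contradiction. ∎

### A.6. Proof of Corollary 3.6

The first claim follows from $|\check\theta_N(x)-\hat\theta_N(x)|\le1/\hat j_N(x)$.

For the second, Lemma 3.2 gives, for all $x$,

$$|\hat\theta_N(x)-\theta(x)|\le\kappa L\,2^{-\beta\hat j}+L\,2^{-\hat j}+\kappa t\|\hat\mu-\hat K\theta\|.$$

By Theorem 3.4(3), $\inf_x\hat j_N(x)\to\infty$ almost surely. This index uses only the observations of $(X,Z)$, whose law is fixed. So, with probability tending to one uniformly over the class, the first two terms sum to at most $1/(2\hat j)$ at every $x$.

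By (9),

$$\mathbb E\|\hat\mu-\hat K\theta\|\le4(\mathbb E|\varepsilon|^r)^{1/r}N^{1/r-1},$$

and $\mathbb E|\varepsilon|^r$ is bounded over the class. By Markov's inequality and (5), the third term is at most $1/(2J)\le1/(2\hat j)$ with probability tending to one, again uniformly.

On these two events, $\theta(x)$ lies in the interval (7) for every $x$. Projection onto an interval does not increase the distance to any of its points, which proves the claim. ∎
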